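# A Converse to the 3 dB Bound in the Perception-Distortion Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Requiring an estimator to have perfect perceptual quality costs at most 3 dB of PSNR. How much it must cost has been understood only for special sources. In this paper, we answer this question for Gaussian denoising in terms of one measurable number: the slope $\theta$ of the optimal output PSNR against the input PSNR. We prove that for every source, in every dimension and at every noise level, perfect perceptual quality multiplies the mean square error by at least $1+0.9\,(1-\sqrt\theta)/(1+\sqrt\theta)$. White Gaussian sources attain this expression with $1$ in place of $0.9$, so the bound is optimal to within ten percent at every slope below one. At slope $1/2$, the value reported for natural images, the loss is at least 0.67 dB. For log-concave sources, we show that the slope determines the cost up to a logarithmic factor. The proof also yields an explicit no-reference score that exposes overly accurate denoisers, whose outputs are necessarily more likely than real images.

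## 1 Introduction

Restoration algorithms with the best PSNR rarely produce the most realistic images. Blau and Michaeli [1] formalized this observation by identifying perceptual quality with the closeness of the output distribution to the source distribution. They showed that the best attainable perceptual index is a non-increasing function of the allowed distortion, and is convex for convex divergences. They also showed that perfect perceptual quality never costs more than a factor of two, or 3 dB, in mean square error (MSE).

These results do not say how large the tradeoff is. A monotone convex curve can be almost flat, and the 3 dB bound limits the cost only from above. For some sources the cost is indeed negligible. It has therefore remained possible that, for images, the observed conflict is mostly a weakness of existing algorithms. Ruling this out requires a lower bound that holds in very high dimension, assumes no model of images, and involves only quantities that can be measured.

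In this paper, we prove such a bound for denoising. It depends only on the slope of the familiar plot of output PSNR against input PSNR. A slope of one corresponds to estimating a fixed number of parameters. We show that any smaller slope forces a tradeoff, whose size is at least 90% of that of a white Gaussian source with the same slope. As the slope tends to zero, the full 3 dB must be paid. Denoisers for photographs have a slope of about $1/2$ [8], far below the threshold.

The proof also shows how an accurate denoiser can be recognized. Its outputs have a higher average smoothed log-likelihood than real images. This gives a no-reference score with a guarantee against all algorithms, and a quantitative bound on the success of a real-vs.-fake test.

## 2 The cost of perception and the denoising curve

### 2.1 Estimation with perfect perceptual quality

Freirich, Michaeli and Meir [2] showed that the extra MSE needed for perfect perceptual quality equals the squared Wasserstein distance between the source and the posterior mean. Related characterizations appear in statistics [3], [4], and this one underlies recent restoration algorithms [5]. It is our starting point, but it leaves a high-dimensional transport distance to be evaluated.

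The closest earlier lower bound is also in [2]. It applies Gelbrich's inequality [15] to the covariance matrices of the source and the posterior mean. That bound is exact for Gaussian sources, but can miss essentially all of the tradeoff for others (Example 2).

Beyler and Bach [6] bound the same distance from above under regularity assumptions, and Liang [7] constructs denoisers that match the source distribution to high order at small noise. To our knowledge, no lower bound in terms of the slope has been given.

### 2.2 The denoising curve

The minimal denoising error of natural images has been studied at length, for example in [10]. Mohan et al. [8] observed that the MSE of deep denoisers grows like $\sigma$, rather than $\sigma^2$, over the usual range of noise levels. They attributed this to an effective dimension that grows as the noise decreases. Guth et al. [9] report denoising curves over a much wider range. The low-noise limit of the ratio between the minimal MSE and $\sigma^2$ is the MMSE dimension of Wu and Verdú [11].

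### 2.3 Likelihood as a quality measure

High likelihood is not the same as realism [1], [18], and learned densities give their largest values to nearly blank images [9]. Section 5 shows that excess likelihood is an unavoidable property of accurate denoisers.

## 3 Problem formulation

Let $X$ be a non-constant random vector in $\mathbb R^d$ with $\mathbb E\|X\|^2<\infty$. We observe
$$Y=X+\sigma N,$$
where $N\sim\mathcal N(0,I)$ is independent of $X$. An estimator $\hat X$ is any conditional distribution $p_{\hat X|Y}$, and its distortion is $D=\mathbb E\|X-\hat X\|^2$.

Following [1], $D_{\min}$ is the least distortion of any estimator, and $D_{\max}$ is the least distortion subject to $p_{\hat X}=p_X$. Let $X^*=\mathbb E[X|Y]$. By orthogonality,
$$D=D_{\min}+\mathbb E\|\hat X-X^*\|^2, \tag{1}$$
and minimizing over estimators with $p_{\hat X}=p_X$ gives [2]
$$D_{\max}-D_{\min}=W_2^2(p_X,p_{X^*}). \tag{2}$$

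**Definition 1.** The *price of perception* and the *denoising slope* at noise level $\sigma$ are
$$\Pi=\frac{D_{\max}-D_{\min}}{D_{\min}},\qquad \theta=\frac{d\ln D_{\min}}{d\ln\sigma^2}.$$

Thus $\theta$ is the gain in optimal output PSNR per decibel of input PSNR. It always exists and is positive (Appendix A). The 3 dB bound of [1] states that $\Pi\le1$. Our goal is to bound $\Pi$ from below. Two examples, derived in Appendix A, show what to expect.

**Example 1.** Let $X\sim\mathcal N(0,\xi I)$. Then $\theta=\xi/(\xi+\sigma^2)$ and $\Pi=G(\theta)$, where
$$G(\theta)=\frac{1-\sqrt\theta}{1+\sqrt\theta}.$$
The price can be arbitrarily small, so any positive lower bound must use some information about the source.

**Example 2.** Let $\sigma=1$, and let $X$ be the sum of a uniform point of $\{-M,M\}^d$ and an independent standard Gaussian vector. As $M\to\infty$, we have $D_{\min}\to d/2$ and $\theta\to1/2$. The covariance bound of [2] gives a lower bound on $\Pi$ of order only $M^{-2}$. Yet within each cluster, the problem is that of Example 1. The slope detects this local structure, while the covariances do not.

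## 4 The price of perception

We now show that no source does much better than the white Gaussian source with the same slope. Let $L(\theta)$ be the maximum of the six affine functions
$$
\begin{aligned}
\ell_1&=0.237(1-\theta), & \ell_2&=0.280-0.284\,\theta, & \ell_3&=0.383-0.430\,\theta,\\
\ell_4&=0.564-0.926\,\theta, & \ell_5&=0.750-2.607\,\theta, & \ell_6&=0.919-13.945\,\theta .
\end{aligned}
$$
Our main result is the following (see proof in Appendices B and C).

**Theorem 1 (Converse to the 3 dB bound).** *For every source, dimension and noise level, $\Pi\ge L(\theta)$. Consequently,*
$$D_{\max}\ \ge\ \Big(1+0.9\,\frac{1-\sqrt\theta}{1+\sqrt\theta}\Big)D_{\min}. \tag{3}$$
*Furthermore:*

1. *$\Pi\ge1-O\big(\sqrt{\theta\ln(1/\theta)}\big)$ as $\theta\to0$, with an absolute constant.*
2. *There is a $\theta_*\in(\frac14,\frac12)$ such that every source with slope $\theta_*$ satisfies $\Pi\ge G(\theta_*)$.*

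By Example 1, the infimum of the price over sources with slope $\theta<1$ lies between $0.9\,G(\theta)$ and $G(\theta)$. In particular, a bound $\theta\le\theta_0$ guarantees a price bounded away from zero exactly when $\theta_0<1$. At $\theta=1/2$, the theorem gives $\Pi\ge0.168$, against the Gaussian value $0.1716$. At $\theta_*$, the Gaussian is exactly extremal. We do not know whether it is exactly extremal at every slope.

The theorem bounds the whole perception-distortion function. By (1), (2) and the triangle inequality, when $\theta<1$ every estimator satisfies
$$W_2(p_X,p_{\hat X})+\sqrt{D-D_{\min}}\ \ge\ \sqrt{L(\theta)D_{\min}} .$$
This is an explicit unattainable region in the perception-distortion plane, determined by the value and the slope of the denoising curve.

There is also a consequence for linear problems $Y=HX+\sigma N$ with $\|H\|\le1$. Since $H$ does not increase $W_2$, applying the theorem to the source $HX$ gives
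$$D_{\max}-D_{\min}\ge L(\theta_{HX})\,\mathbb E\|H(X-X^*)\|^2,$$
where $\theta_{HX}$ is the denoising slope of $HX$. This accounts only for the part of the error that $H$ measures.

### 4.1 Bounding the price from above

For log-concave sources, the slope determines the price up to a logarithmic factor (see proof in Appendix D).

**Theorem 2.** *If $p_X$ is log-concave, then $\theta<1$ and*
$$0.237\,(1-\theta)\ \le\ \Pi\ \le\ (1-\theta)\Big(4+\tfrac12\ln\frac1{1-\theta}\Big).$$

Thus, along any sequence of log-concave problems, of any dimensions, the price tends to zero if and only if the slope tends to one.

### 4.2 Connection to dimension

Write $v=\sigma^2$, and call $k(v)=D_{\min}(v)/v$ the *effective dimension*. The condition $\theta<1$ says that $k$ grows as the noise decreases. Integrating Theorem 1 gives bounds that involve no derivative (see proof in Appendix E).

**Theorem 3.** *For every source and all $0<v_1<v_2$,*
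$$\frac1{\ln(v_2/v_1)}\int_{v_1}^{v_2}\Pi(v)\,\frac{dv}{v}\ \ge\ L(\bar\theta),\qquad \bar\theta=\frac{\ln\big(D_{\min}(v_2)/D_{\min}(v_1)\big)}{\ln(v_2/v_1)}, \tag{4}$$
*and*
$$\int_{v_1}^\infty\big(D_{\max}(v)-D_{\min}(v)\big)\frac{dv}{v^2}\ \ge\ 0.237\,k(v_1). \tag{5}$$

By (5), each effective dimension contributes a fixed amount to the tradeoff accumulated over noise levels, whatever the source. For a Gaussian source with any covariance, the integral over $(0,\infty)$ equals $2\ln2-1\approx0.386$ times the rank. The dependence on dimension is therefore correct.

## 5 Detecting accurate denoisers with a no-reference score

The results above come from the analysis of a single discriminator.

**Definition 2.** The *smoothed log-likelihood* of an image $x$ is
$$Q(x)=\mathbb E\ln p_Y(x+\sigma N).$$

This score needs no reference image and does not depend on the algorithm being tested. It involves only the density of noisy images, which is what models such as [9] estimate. The next result is proved in Appendices B and C.

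**Theorem 4.** *Suppose that $X$ is bounded and $\theta\le1$. Every estimator with finite distortion $D$ satisfies*
$$2\sigma^2\big(\mathbb EQ(\hat X)-\mathbb EQ(X)\big)\ \ge\ 0.57\,(1-\theta)D_{\min}-2.42\,(D-D_{\min}).$$

So a tradeoff arises even if we ask the estimator to match just one statistic of real images.

For large images, this gap in means becomes a reliable test. As in the digit experiment of [1], consider an image made of $n$ independent tiles, each distributed as $X$. The estimator may process all noisy tiles jointly. The test is shown a real image or an output, with equal probabilities. It declares "fake" when
$$\frac1n\sum_{i=1}^nQ(x_i)>\mathbb EQ(X)+\varepsilon .$$

**Theorem 5.** *Suppose that $X$ is bounded, $\theta<1$ and $0<3\varepsilon<L(\theta)D_{\min}$. Against any sequence of estimators with distortion at most $D$ per tile, this test satisfies*
$$\liminf_{n\to\infty}p_{\rm success}\ \ge\ 1-\frac{D-D_{\min}}{2\big(L(\theta)D_{\min}-3\varepsilon\big)} .$$

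The proof is in Appendix E. The guaranteed success probability rises linearly to one as the distortion falls to $D_{\min}$.

## 6 Practical method for locating the bound

Inequality (4) needs only the optimal PSNR at two noise levels. The difference between these values, divided by the difference between the input PSNRs, is $\bar\theta$. At some noise level in between, perfect perceptual quality then costs at least $10\log_{10}(1+L(\bar\theta))$ dB.

Table 1 applies this to the ImageNet64 results of the energy network in [9, Table 1].

**Table 1.** Bounds implied by a published denoising curve.

| Input PSNR (dB) | Output PSNR (dB) | $\bar\theta$ | $L(\bar\theta)$ | Implied loss |
|---|---|---|---|---|
| 30 to 45 | 35.67 to 47.25 | 0.772 | 0.060 | 0.25 dB |
| 15 to 30 | 26.01 to 35.67 | 0.644 | 0.106 | 0.43 dB |
| 0 to 15 | 18.88 to 26.01 | 0.475 | 0.178 | 0.71 dB |

These figures are illustrations, because the theorems concern the optimal denoiser and the table uses a trained one. The network need not be optimal for the figures to be valid. It suffices that it falls short of the optimum by the same number of decibels at both ends of the range.

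## 7 Conclusion

We proved that in Gaussian denoising, a denoising slope below one forces a perception-distortion tradeoff, and we determined the least possible price to within ten percent. The bound does not depend on the dimension and assumes only a finite second moment. It is witnessed by one explicit no-reference score. Two questions remain open: whether $0.9$ can be replaced by $1$ in (3), and what the corresponding bound is for the unmeasured components in problems such as super-resolution.

## Appendix A. Gaussian identities and the examples

Let $v=\sigma^2$, $m(y)=\mathbb E[X|Y=y]$ and $A=\nabla m$. We use the standard identities [12], [13], [16]
$$m(y)=y+v\nabla\ln p_Y(y),\qquad A(Y)=\operatorname{Cov}(X|Y)/v=\operatorname{Cov}(N|Y), \tag{6}$$
$$D_{\min}(v)=v\,\mathbb E\operatorname{tr}A(Y),\qquad D_{\min}'(v)=\mathbb E\|A(Y)\|_F^2 . \tag{7}$$
The last identity need only be quoted for bounded sources, as the next proof shows.

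**Lemma 1.** *Let $X_n=X\mathbf 1\{\|X\|\le n\}$. At each noise level, the values $D_{\min}$, $D'_{\min}$ and $D_{\max}$ of $X_n$ converge to those of $X$.*

*Proof.* Let $Y_n=X_n+\sigma N$. Almost surely $Y_n=Y$ for large $n$. By dominated convergence, $m_n\to m$ and $A_n\to A$ pointwise. The bounds
$$\|m_n(Y_n)\|^2\le\mathbb E\big[\|X\|^2\,\big|\,Y_n\big],\qquad \|A_n(Y_n)\|_F^2\le\mathbb E\big[\|N\|^4\,\big|\,Y_n\big]$$
give uniform integrability. Hence $m_n(Y_n)\to m(Y)$ and $A_n(Y_n)\to A(Y)$ in $L^2$. This gives convergence of $D_{\min}$, and of $D_{\max}$ by (2).

The same uniform integrability shows that $\mathbb E\|A(Y)\|_F^2$ is continuous in $v$. All these expectations are at most $\mathbb E\|N\|^4$. The integrated form of the last identity in (7) therefore passes to the limit. So that identity holds for $X$, and the derivatives converge. ∎

*Example 1.* Let $a=\xi/(\xi+v)$. Then $X^*\sim\mathcal N(0,a\xi I)$, $D_{\min}=d\xi(1-a)$ and $\theta=a$. By (2), $D_{\max}-D_{\min}=d\xi(1-\sqrt a)^2$, so $\Pi=G(a)$. Changing variables from $v$ to $a$, each coordinate contributes $\int_0^1(1+\sqrt a)^{-2}da=2\ln2-1$ to the integral in (5) over $(0,\infty)$. This does not depend on $\xi>0$.

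*Example 2.* In each coordinate, $m(y)=\frac y2+\frac M2\tanh\frac{My}2$, so $m'(Y)\to\frac12$ in $L^2$. By (7), $D_{\min}\to d/2$ and $\theta\to\frac12$. The covariance bound on (2) is $d\big(\sqrt{M^2+1}-\sqrt{M^2+1-D_{\min}/d}\big)^2=O(d/M^2)$.

## Appendix B. The main inequality

Theorems 1, 4 and 5 follow from one inequality, which we prove in three steps.

1. We move $Y$ by Langevin dynamics that preserve $p_Y$, and build the noise in the definition of $Q$ from the Brownian motion that drives these dynamics.
2. We bound the log-likelihood of the noisy output from below, using a tangent plane at the end point of the dynamics.
3. We express the resulting terms as integrals against one spectral measure, two of whose moments are $D_{\min}$ and $\theta D_{\min}$.

Fix $r\in(0,1]$ and $\gamma>0$. Set
$$\lambda=\frac{1-r}2,\qquad \tau=\frac{\ln(1/r)}{1-r},$$
with $\tau=1$ when $r=1$. Then $\int_0^\tau e^{-2\lambda t}dt=1$. Define
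$$U(\kappa)=\int_0^\tau e^{-\kappa t}dt,\qquad \Omega(\kappa)=\frac{U(\kappa+\lambda)-U(\frac12+\lambda)}{\frac12-\kappa},$$
$$\Psi(\kappa)=U(\kappa)+\frac\gamma2\kappa U(\kappa)^2-\Omega(\kappa),$$
where $\Omega$ is extended continuously to $\kappa=\frac12$. Finally, let
$$\alpha=2U(\tfrac12+\lambda)-1,\qquad \beta=\sup_{\kappa\ge0}\Psi(\kappa).$$
For $\kappa\ge0$ we have $U\le\tau$, $\kappa U\le1$ and $\Omega\ge0$. Hence
$$\beta\le\tau(1+\gamma/2). \tag{8}$$

**Lemma 2.** *If $X$ is bounded, every estimator with finite distortion $D$ satisfies*
$$2\sigma^2\big(\mathbb EQ(\hat X)-\mathbb EQ(X)\big)+\Big(1+\frac1\gamma\Big)(D-D_{\min})\ \ge\ (\alpha-\beta\theta)D_{\min}. \tag{9}$$

*Proof.* Rescaling changes $Q$ by an additive constant, so we take $\sigma=1$. Since $X$ is bounded, so are $m$ and its derivatives, which are posterior cumulants.

**Step 1: the coupling.** Let $B$ be a Brownian motion in $\mathbb R^d$, independent of $(X,Y,\hat X)$. Let $Z$ solve
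$$dZ_t=\tfrac12\nabla\ln p_Y(Z_t)\,dt+dB_t,\qquad Z_0=Y.$$
The drift is $\frac12(m(y)-y)$, which is globally Lipschitz.

We use the following standard facts about this diffusion [14]. It is stationary and reversible. Its semigroup on $L^2(p_Y)$ is $P_t=e^{-tK}$, with $K$ self-adjoint and nonnegative. Smooth functions with bounded first and second derivatives lie in the domain of $K$, and for them
$$Kf=-\tfrac12(\Delta f+\nabla\ln p_Y\cdot\nabla f),\qquad \langle f,Kg\rangle=\tfrac12\mathbb E[\nabla f(Y)\cdot\nabla g(Y)].$$
For vector-valued functions, $K$ acts on each coordinate and $\langle f,g\rangle=\mathbb E[f(Y)\cdot g(Y)]$.

Let $\iota(y)=y$. By (6),
$$m=(I-2K)\iota .$$
Let $\mu$ be the spectral measure of $\iota$, so that $\langle\iota,f(K)\iota\rangle=\int f(\kappa)\,d\mu(\kappa)$. Write $a=1-2\kappa$ and $d\nu=2\kappa\,d\mu$. Then $\nu$ is a nonnegative measure on $[0,\infty)$ of mass $d$, and by (7),
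$$\int a\,d\nu=2\langle m,K\iota\rangle=D_{\min},\qquad \int a^2d\nu=2\langle m,Km\rangle=\theta D_{\min}. \tag{10}$$
The variable $a$ may take negative values on the support of $\nu$.

Now define
$$N'=\int_0^\tau e^{-\lambda(\tau-t)}dB_t .$$
This is a standard Gaussian vector independent of $\hat X$. It is correlated with $Z_\tau$, and we compute this correlation. Since $B_t=Z_t-Z_0+\int_0^tK\iota(Z_u)\,du$, stationarity and the Markov property give, for $t\le\tau$,
$$\mathbb E[m(Z_\tau)\cdot B_t]=\langle P_{\tau-t}m,\iota\rangle-\langle P_\tau m,\iota\rangle+\int_0^t\langle P_{\tau-u}m,K\iota\rangle\,du .$$
The derivative in $t$ is $2\langle P_{\tau-t}m,K\iota\rangle=\int ae^{-\kappa(\tau-t)}d\nu$. Approximating the integrand of $N'$ by step functions, we obtain
$$\mathbb E[m(Z_\tau)\cdot N']=\int a\,U(\kappa+\lambda)\,d\nu=:J. \tag{11}$$

**Step 2: the tangent plane.** By (6), the function $\Lambda(y)=\ln p_Y(y)+\frac12\|y\|^2$ is convex and Lipschitz, with gradient $m$. Hence
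$$\Lambda(\hat X+N')-\Lambda(Z_\tau)\ \ge\ m(Z_\tau)\cdot(\hat X+N'-Z_\tau). \tag{12}$$

Write $\delta=\mathbb EQ(\hat X)-\mathbb EQ(X)$. As $Z_\tau$ has the law of $X+N$, the left side of (12) has mean $\delta+\frac12(\mathbb E\|\hat X\|^2-\mathbb E\|X\|^2)$. On the right side,
$$\mathbb E[m(Z_\tau)\cdot Z_\tau]=\mathbb E[X\cdot Y]=\mathbb E\|X\|^2 .$$
Also, $Z_\tau$ and $\hat X$ are independent given $Y$, so $\mathbb E[m(Z_\tau)\cdot\hat X]=\mathbb E[P_\tau m(Y)\cdot\hat X]$. Taking expectations in (12) and using (11),
$$2\delta\ \ge\ 2\,\mathbb E[P_\tau m(Y)\cdot\hat X]-\mathbb E\|\hat X\|^2-\mathbb E\|X\|^2+2J .$$

Put $e=\hat X-m(Y)$ and $g=m-P_\tau m$. Substituting these and $\mathbb E\|X\|^2=\langle m,m\rangle+D_{\min}$ gives
$$2\delta\ \ge\ 2J-D_{\min}-2\langle g,m\rangle-2\,\mathbb E[g(Y)\cdot e]-\mathbb E\|e\|^2 .$$
We have $2g\cdot e\le\gamma\|g\|^2+\|e\|^2/\gamma$, and $\mathbb E\|e\|^2=D-D_{\min}$ by (1). The left side of (9) is therefore at least
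$$2J-D_{\min}-2\langle g,m\rangle-\gamma\langle g,g\rangle . \tag{13}$$

**Step 3: the spectral bound.** Since $1-e^{-\kappa\tau}=\kappa U(\kappa)$,
$$2\langle g,m\rangle=\int a^2U\,d\nu,\qquad \langle g,g\rangle=\tfrac12\int a^2\kappa U^2d\nu .$$
By the definition of $\Omega$, we have $2aU(\kappa+\lambda)-a=\alpha a+a^2\Omega(\kappa)$. Thus (13) equals
$$\alpha\int a\,d\nu-\int a^2\Psi\,d\nu .$$
By (10) and $\Psi\le\beta$, this is at least $(\alpha-\beta\theta)D_{\min}$. ∎

## Appendix C. Proofs of Theorems 1 and 4

If $p_{\hat X}=p_X$, the first term of (9) vanishes. For bounded sources, this gives
$$\Pi\ \ge\ \frac\gamma{1+\gamma}(\alpha-\beta\theta). \tag{14}$$
By Lemma 1, (14) holds for all sources. It remains to choose $r$ and $\gamma$. The next lemma reduces the supremum defining $\beta$ to a single evaluation.

**Lemma 3.** *If $\kappa_0\ge0$ and $\Psi'(\kappa_0)=0$, then $\beta=\Psi(\kappa_0)$.*

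*Proof.* Exchanging the order of integration gives
$$\Omega(\kappa)=\int_0^\tau e^{-\kappa z}\omega(z)\,dz,\qquad \omega(z)=\int_z^\tau e^{-\lambda t}e^{-(t-z)/2}dt .$$
By Cauchy–Schwarz, $\omega\le1$. Moreover,
$$\kappa U^2=(1-e^{-\kappa\tau})U=\int_0^\tau e^{-\kappa z}dz-\int_\tau^{2\tau}e^{-\kappa z}dz .$$
Hence $\Psi(\kappa)=\int_0^{2\tau}\psi(z)e^{-\kappa z}dz$, where $\psi=1-\omega+\gamma/2>0$ on $[0,\tau]$ and $\psi=-\gamma/2<0$ on $(\tau,2\tau]$. It follows that
$$e^{\kappa\tau}\Psi'(\kappa)=-\int_0^{2\tau}z\,\psi(z)\,e^{\kappa(\tau-z)}dz$$
is decreasing in $\kappa$, because $\psi(z)(\tau-z)\ge0$. So $\Psi$ increases up to $\kappa_0$ and decreases afterwards. ∎

We therefore choose $r$ and $\kappa_0$, and solve the linear equation $\Psi'(\kappa_0)=0$ for $\gamma$:
$$\gamma=\frac{\Omega'-U'}{\frac12U^2+\kappa UU'}\bigg|_{\kappa=\kappa_0}.$$
Here
$$U(\kappa)=\frac{1-e^{-\kappa\tau}}\kappa,\qquad U'(\kappa)=\frac{\tau e^{-\kappa\tau}-U(\kappa)}\kappa,\qquad \Omega'(\kappa)=\frac{U'(\kappa+\lambda)+\Omega(\kappa)}{\frac12-\kappa},$$
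with $U(0)=\tau$ and $U'(0)=-\tau^2/2$.

For $r=1$ and $\kappa_0=0$, this gives
$$\gamma=16e^{-1/2}-9,\qquad \alpha=\beta=3-4e^{-1/2}.$$
Since $\alpha>0.57$ and $1+1/\gamma<2.42$, Lemma 2 proves Theorem 4. ∎

Table 2 lists this choice and five others. Each entry is an evaluation of the elementary formulas above.

**Table 2.** Parameters for (14), rounded to four decimals.

| $j$ | $r$ | $\kappa_0$ | $\gamma$ | $\alpha$ | $\beta$ | $\frac{\gamma\alpha}{1+\gamma}$ | $\frac{\gamma\beta}{1+\gamma}$ | Interval $I_j$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 1 | 0 | 0.7045 | 0.5739 | 0.5739 | 0.2372 | 0.2372 | [0.91, 1] |
| 2 | 0.8 | 0.1 | 0.8097 | 0.6267 | 0.6342 | 0.2804 | 0.2838 | [0.7, 0.91] |
| 3 | 0.5 | 0.25 | 1.1243 | 0.7239 | 0.8122 | 0.3831 | 0.4298 | [0.35, 0.7] |
| 4 | 0.25 | 0.375 | 2.1083 | 0.8322 | 1.3648 | 0.5644 | 0.9257 | [0.1, 0.35] |
| 5 | 0.05 | 0.28 | 3.6516 | 0.9565 | 3.3199 | 0.7509 | 2.6062 | [0.015, 0.1] |
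| 6 | 0.005 | 0.21 | 12.2348 | 0.9951 | 15.0838 | 0.9199 | 13.9441 | [0, 0.015] |

**The bound $\Pi\ge L(\theta)$.** For $j\ge2$, the function $\ell_j$ is obtained from (14) by rounding $\gamma\alpha/(1+\gamma)$ down and $\gamma\beta/(1+\gamma)$ up. Row 1 gives $\Pi\ge\ell_1(\theta)$ for $\theta\le1$, and this is trivial for $\theta>1$.

**Inequality (3).** This is trivial for $\theta\ge1$. The function $G(\theta)=2/(1+\sqrt\theta)-1$ is convex, so it suffices to check $\ell_j\ge0.9\,G$ at the end points of each $I_j$:

| $\theta$ | 0 | 0.015 | 0.1 | 0.35 | 0.7 | 0.91 | 1 |
|---|---|---|---|---|---|---|---|
| $0.9\,G(\theta)$ is at most | 0.9 | 0.7037 | 0.4676 | 0.2310 | 0.0801 | 0.02122 | 0 |
| Each $\ell_j(\theta)$ with $\theta\in I_j$ is at least | 0.919 | 0.7098 | 0.4714 | 0.2325 | 0.0812 | 0.02133 | 0 |

**Claim 1.** Take $r=\theta$ and $\gamma=(\theta\tau)^{-1/2}$. Then $U(\frac12+\lambda)\ge1-e^{-(1-r)\tau}=1-\theta$, so $\alpha\ge1-2\theta$. By (8) and (14),
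$$\Pi\ \ge\ \frac{1-2\theta-\theta\tau-\frac12\sqrt{\theta\tau}}{1+\sqrt{\theta\tau}} .$$
The claim follows because $\tau\sim\ln(1/\theta)$ as $\theta\to0$.

**Claim 2.** Take $\gamma=r^{-1/2}$, and view $\Psi'(\lambda)$ as a continuous function of $r$. Rows 3 and 4 have $\kappa_0=\lambda$. In both, the coefficient $\frac12U^2+\kappa UU'$ of $\gamma$ in $\Psi'(\lambda)$ is positive (about $0.462$ and $0.343$). Since $\sqrt2>1.1243$ and $2<2.1083$, the value $\Psi'(\lambda)$ is positive at $r=\frac12$ and negative at $r=\frac14$. It therefore vanishes at some $r=\theta_*$ in between, and there $\beta=\Psi(\lambda)$ by Lemma 3.

Let $\rho=\sqrt{\theta_*}$. Using $U(2\lambda)=1$, $U(\lambda)=2/(1+\rho)$ and $\lambda U(\lambda)=1-\rho$, we find
$$\alpha-\beta\theta_*=1-\frac{2\rho^2}{1+\rho}-\frac{\rho(1-\rho)}{1+\rho}=1-\rho .$$
As $\gamma/(1+\gamma)=1/(1+\rho)$, inequality (14) becomes $\Pi\ge G(\theta_*)$. This completes the proof of Theorem 1. ∎

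## Appendix D. Proof of Theorem 2

The lower bound is part of Theorem 1. For the upper bound, we follow the posterior mean along the probability flow [17], which was also used to obtain upper bounds in [6].

Write $p_v$ for the density of $Y$ at noise variance $v$. Let $s=\nabla\ln p_v$ and $F(v)=D_{\min}(v)$. Convolution preserves log-concavity, so $0\preceq A\preceq I$, and $\theta\le1$ by (7).

The posterior is $1/v$-strongly log-concave. Its centered moments, and hence the $y$-derivatives of $m$, are therefore bounded in $y$, locally uniformly in $v$. Since $p_v$ also has moments of all orders, the differentiations and integrations by parts below are justified.

Let $\mathcal T=\partial_v-\frac12\Delta-s\cdot\nabla$. Both $p_v$ and $p_vm$ solve the heat equation $\partial_vf=\frac12\Delta f$. This implies
$$\mathcal Tm=0,\qquad \frac d{dv}\int f\,p_v=\int(\mathcal Tf)\,p_v .$$
Apply the second identity to $f=\|A\|_F^2$, and use $\nabla s=(A-I)/v$. With
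$$S=\sum_i\mathbb E\|\nabla^2m_i\|_F^2,\qquad R=\frac1v\,\mathbb E\operatorname{tr}\big(A^2(I-A)\big)\ge0,$$
we get $F''=-S-2R$. In particular, $F$ is concave.

Let $K=-\frac12(\Delta+s\cdot\nabla)$. The integrated Bochner identity [14] states that
$$4\,\mathbb E(Kf)^2=\mathbb E\|\nabla^2f\|_F^2-\mathbb E[\nabla f\cdot(\nabla s)\nabla f].$$
Summing over $f=m_i$ gives
$$4\,\mathbb E\|Km\|^2=S+R\le-F''. \tag{15}$$

The flow $dy/dv=-s/2$ transports the densities $p_v$ to one another. Along it, $\mathcal Tm=0$ gives $dm/dv=-Km$. Let $X_v^*$ denote the posterior mean at variance $v$, and let $h(v)=F-vF'=(1-\theta)F$. Then $h\ge0$ and $h'=-vF''$. For $0<v_1<v$, (15) and Cauchy–Schwarz give
$$W_2(p_{X^*_v},p_{X^*_{v_1}})\le\frac12\int_{v_1}^v\sqrt{-F''(u)}\,du\le\frac12\sqrt{h(v)\ln(v/v_1)} .$$
By concavity, $W_2^2(p_{X^*_{v_1}},p_X)\le F(v_1)\le h(v)+v_1F'(v)$. The triangle inequality and (2) now yield
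$$D_{\max}-D_{\min}\le\tfrac12h(v)\ln(v/v_1)+2h(v)+2v_1F'(v).$$

If $\theta=1$, letting $v_1\to0$ would give $p_{X^*}=p_X$. This is impossible, because $\mathbb E\|X^*\|^2=\mathbb E\|X\|^2-D_{\min}$. So $\theta<1$, and we may take $v_1=(1-\theta)v$. Then $v_1F'(v)=\theta h(v)\le h(v)$, and dividing by $F(v)$ completes the proof. ∎

## Appendix E. Proofs of Theorems 3 and 5

*Proof of Theorem 3.* The function $D_{\max}(v)$ is non-decreasing, since an estimator can add noise to its input. In particular, it is measurable. The average of $\theta(v)$ over $[v_1,v_2]$ with respect to $dv/v$ is $\bar\theta$. Averaging each inequality $\Pi\ge\ell_j(\theta)$ gives (4).

Next, $-k'(v)=(1-\theta)D_{\min}/v^2$. So $\Pi\ge\ell_1(\theta)$ reads
$$\frac{D_{\max}-D_{\min}}{v^2}\ge-0.237\,k'(v).$$
Integrating, and using $k(v)\le\mathbb E\|X\|^2/v\to0$ as $v\to\infty$, gives (5). ∎

*Proof of Theorem 5.* Take $\sigma=1$. Use the row of Table 2 whose function $\ell_j$ attains $L(\theta)$, and let $C=1+1/\gamma$. Define
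$$V(y)=\inf_x\big\{2Q(x)+C\|x-m(y)\|^2\big\}.$$
The function $Q(x)+\frac12\|x\|^2$ is Lipschitz, $m$ is bounded, and $C>1$. Hence $V$ is bounded, and near-minimizers lie in a fixed ball. Restricting $x$ to a countable dense set gives measurable near-minimizers. These are estimators, so Lemma 2 implies
$$\mathbb EV(Y)\ \ge\ 2\,\mathbb EQ(X)+C\,L(\theta)D_{\min}.$$

By the law of large numbers, real images pass the test with probability tending to one. Likewise, $\frac1n\sum_iV(Y_i)\ge\mathbb EV(Y)-\varepsilon$ with probability tending to one. On the latter event, the definition of $V$ shows that any output passing the test satisfies
$$\frac1n\sum_i\|\hat X_i-m(Y_i)\|^2\ \ge\ \frac{\mathbb EV(Y)-2\,\mathbb EQ(X)-3\varepsilon}{C}\ \ge\ L(\theta)D_{\min}-3\varepsilon .$$
By (1), the left side has mean at most $D-D_{\min}$. Markov's inequality therefore bounds the probability that an output passes by
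$$\frac{D-D_{\min}}{L(\theta)D_{\min}-3\varepsilon}+o(1).$$
Averaging the two error probabilities proves the theorem. ∎
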